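# A Freezing Transition in MSE-Ratio Regret Estimation for Large Ill-Conditioned Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how the linear minimax ratio regret estimator regularizes a large ill-conditioned model, and whether this regularization is released as the noise decreases. We take the dimension to infinity, assuming that the normalized information matrix $U$ has a limiting spectrum filling $[0,1]$ with no endpoint atoms, that the relative least-squares error diverges, and that the lower norm bound is far above the noise. The weighting matrix is a fixed continuous positive function of $U$.

For every such weighting the bias persists at any signal-to-noise ratio (SNR). For affine weightings, including the identity, the estimator *freezes*: its filter converges to $I-(I-U)^{1/2}$ if and only if the SNR per coordinate is at least an explicit critical value. This filter depends neither on the noise level nor on the norm bounds. No other weighting in the class freezes. For blurs with nondegenerate spectral peaks, the critical value is finite exactly in spatial dimension two and higher. The unweighted difference regret estimator reaches the same filter, but needs an SNR larger by a factor of the order of the number of unknowns.

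## 1. Introduction

When the matrix $H$ in the model $y=Hx+w$ is ill-conditioned, the least-squares (LS) estimate of $x$ is dominated by noise, and some bias has to be accepted. One normally expects this bias to recede as the noise becomes weaker.

If $x$ is known to be bounded, the bias can be set by a minimax rule. The minimax mean-squared error (MSE) estimator minimizes the worst-case MSE [3, 4]. The minimax difference regret (MDR) estimator of Eldar, Ben-Tal and Nemirovski [2] minimizes the worst-case excess over the MSE of the best linear estimator that knows $x$. Eldar [1] replaced the excess by a ratio, and reduced the resulting minimax ratio regret (MRR) estimator to a convex program. Related criteria for random signals and for deconvolution appear in [5, 6].

In a deblurring experiment in [1], LS has relative error $5\cdot10^8$. The minimax MSE and MDR estimators have errors $1.000$ and $0.843$, while the MRR error is $0.120$. This is reported there as a surprise. The constraint in that experiment contains no smoothness information, so it is natural to ask what the MRR estimator is doing, and whether it would recover a general image if the noise were reduced.

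We show that it would not. In the large ill-conditioned limit with identity weighting, the estimator stops responding to the noise level once the SNR passes a threshold, which is finite for this blur. It then performs half of one Landweber iteration [10]. We compute the threshold, and determine which weighting functions behave in this way.

The square-root form of the finite-dimensional filters is due to [1, 2], and the use of a least favorable spectrum goes back to Pinsker [4]. Large-system limits of minimax MSE estimation are studied in [7], and phase transitions of Bayesian estimators in [8]. The mechanism found here resembles condensation in the spherical model of Berlin and Kac [9], where a Lagrange multiplier sticks at a spectral edge in sufficiently high dimension. To our knowledge, the large-system limits of the MRR and MDR estimators have not been determined before.

In Section 2 we formulate the limit and prove a lower bound on the bias. Section 3 gives the freezing theorems, and treats the second weighting of [1] and the MDR estimator. In Section 4 we derive the freezing theorems from a limiting optimization problem. Section 5 compares the formulas with the experiment of [1].

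## 2. The MRR Estimator in Large Models

Let $y=Hx+w$, where $H$ has full column rank $m$ and $w$ has zero mean and covariance $C_w\succ0$. Write
$$Q=H^*C_w^{-1}H=V\,\mathrm{diag}(\sigma_i)\,V^*,\qquad \sigma_1\ge\dots\ge\sigma_m>0,$$
and put $U=Q/\sigma_1$ and $u_i=\sigma_i/\sigma_1$. The MRR estimator $\hat x=Gy$ solves
$$\min_G\ \max_{M^2\le x^*Tx\le L^2}\ \frac{E\|Gy-x\|^2}{x^*x/(1+x^*Qx)}. \tag{1}$$
The denominator is the smallest MSE of a linear estimator that knows $x$ [2].

Except in Section 3.2, we take $T=t(U)$, where $t:[0,1]\to(0,\infty)$ is a fixed continuous function normalized by $t(1)=1$. Let $t_i=t(u_i)$ and $\kappa=\max t/\min t$, so that $1/\kappa\le t\le\kappa$.

The solution of (1) is unique by strict convexity. By [1, Theorem 1], it is obtained by applying a filter $F=V\,\mathrm{diag}(d_i)V^*$ to the LS estimate. In particular $E\hat x=Fx$. The same holds for the MDR estimator [2]. Define
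$$S=\sigma_1L^2,\quad S_0=\sigma_1M^2,\quad s_i=\sigma_1|(V^*x)_i|^2,\quad b_i=(1-d_i)^2,$$
$$W=\sum_i d_i^2/u_i,\qquad A=\sum_i s_i,\qquad B=\sum_i u_is_i .$$
The MSE equals $(W+\sum b_is_i)/\sigma_1$, so we may take $0\le d_i\le1$. Problem (1) becomes
$$\gamma=\min_d\max_s R(d,s),\qquad R(d,s)=\Big(W+\sum_i b_is_i\Big)\frac{1+B}{A}, \tag{2}$$
where $s\ge0$ and $S_0\le\sum t_is_i\le S$.

We consider sequences of problems with $m\to\infty$ that satisfy the following conditions.

* **(A1)** The empirical distribution of the $u_i$ converges weakly to a law $\rho$ with support $[0,1]$ and no atom at $0$ or $1$.
* **(A2)** $S/m\to\xi\in(0,\infty]$ and $S_0\to\infty$.
* **(A3)** $\tau:=\mathrm{Tr}(Q^{-1})/L^2=S^{-1}\sum_i u_i^{-1}\to\infty$.

We call these $(\rho,\xi)$-*sequences*. The number $\xi$ is the SNR per coordinate, and $\tau$ is the MSE of LS relative to $L^2$. Condition (A3) expresses ill-conditioning. It holds automatically if $\xi<\infty$ and $\int u^{-1}d\rho=\infty$. For a function $d$ on $[0,1]$, we write $F\to d$ if $\|F-d(U)\|\to0$ in operator norm.

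We use Danskin's theorem [11] repeatedly: if $f(\varepsilon,p)$ and $\partial_\varepsilon f$ are continuous and $p$ ranges over a compact set, then the right derivative of $\max_pf$ at $\varepsilon=0$ is the maximum of $\partial_\varepsilon f(0,p)$ over the maximizers of $f(0,\cdot)$.

**Theorem 1.** *Along every $(\rho,\xi)$-sequence, including those with $\xi=\infty$, the MRR filter satisfies, uniformly in $i$,*
$$b_i\ \ge\ \min\Big\{1,\frac{t_i}{t(0)}\Big\}\Big(1-\frac{u_i}{\min\{1,t_i\}}\Big)_+-o(1). \tag{3}$$
*If $t$ is affine, then in addition $b_i=b^{(m)}(u_i)$ for a concave function $b^{(m)}:[u_m,1]\to[0,1]$.*

The main term in (3) is continuous in $u_i$ and equals $1$ at $u_i=0$. For $T=I$ it is $1-u_i$. Thus a fixed band of modes remains biased at every SNR, although LS estimates each mode with $u_i$ bounded below to vanishing error relative to $L$.

*Proof.* The modes with $u_i>\tau^{-1/2}$ contribute at most $m\sqrt\tau=o(S\tau)$ to $\sum u_i^{-1}=S\tau$. Hence, for any filters,
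$$W=O(S)\quad\Longrightarrow\quad u_k\to0\ \text{ and }\ d_k\to0\ \text{ for some index } k=k(m). \tag{4}$$
The choice $s=(S,0,\dots,0)$ shows that $W\le\gamma$, and the zero filter shows that $\gamma\le1+\kappa S$. So (4) applies to the MRR filter. The choice $s_1=t_ks_k=S/2$ then gives $\gamma\ge b_kS/(4\kappa^2)\to\infty$. Every maximizer $s$ of $R(d,\cdot)$ has $A\ge S_0/\kappa$, and therefore
$$\gamma\le(\kappa\gamma/S_0+1)(1+B).$$
It follows that $B\to\infty$, uniformly over the maximizers.

If $d_i=0$, then (3) is trivial, so fix $i$ with $d_i>0$. Some maximizer has $s_i>0$. Otherwise $\partial R/\partial d_i>0$ at all maximizers, and by Danskin's theorem lowering $d_i$ would lower the maximum.

This $s$ also maximizes $\sum b_js_j-\gamma A/(1+B)$ on the simplex on which $\ell=\sum t_js_j$ keeps its value. The first-order conditions give a real $\eta$ such that
$$b_j\le g_j-\zeta u_j\quad\text{for all } j,\qquad\text{with equality if } s_j>0, \tag{5}$$
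where
$$g_j=\epsilon+\eta t_j,\qquad \epsilon=\frac{\gamma}{1+B},\qquad \zeta=\frac{\epsilon A}{1+B}.$$
Multiplying (5) by $s_j$ and summing yields $0\le\sum b_js_j=\zeta+\eta\ell$. Hence $\eta t_j\ge-\epsilon\kappa/(1+B)$. Treating $\eta\ge0$ and $\eta<0$ separately, we find that all $g_j$ are positive for large $m$, and that
$$g_i\ge(1-o(1))\min\{1,t_i/t_j\}\,g_j\quad\text{for all } j. \tag{6}$$

Taking $j=1$ in (5) gives $\zeta\le g_1$. By (6),
$$b_i\ge g_i-g_1u_i\ge g_i\Big(1-\frac{(1+o(1))u_i}{\min\{1,t_i\}}\Big).$$
Taking $j=k$ in (5) gives $g_k\ge1-o(1)$, so (6) gives $g_i\ge(1-o(1))\min\{1,t_i/t(0)\}$. Together with $b_i\ge0$, this proves (3).

If $t$ is affine, the right side of (5) is an affine function of $u_j$. Let $b^{(m)}$ be the minimum of $1$ and of these affine functions, one for each $i$ with $d_i>0$. ∎

## 3. Freezing for Some Choices of $T$

Put $\beta(u)=\sqrt{1-u}$ and $d_\circ=1-\beta$, and define
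$$v=\int\frac{1-\beta}{1+\beta}\,d\rho\in(0,1),\qquad J=\int\frac{1-\beta}{\beta}\,d\rho\in(v,\infty].$$
The filter $d_\circ$ corresponds to the estimator
$$\hat x_\circ=\sigma_1^{-1}\big(I+(I-U)^{1/2}\big)^{-1}H^*C_w^{-1}y. \tag{7}$$
This estimator does not involve $M$ or $L$, and is unchanged when $C_w$ is rescaled. One Landweber step of size $1/\sigma_1$, started from zero, leaves the bias $-(I-U)x$. The estimator (7) leaves $-(I-U)^{1/2}x$, which is the sense in which it is half a step.

### 3.1 Positive weighting functions

**Theorem 2.** *Let $T=\theta(I-U)+U$ with $\theta>0$, and define*
$$K_c=\max\Big\{\frac{\theta(1-v^2)}4,\ J(J-v)\Big\},$$
$$\xi_c=\sqrt{K_c+\frac{v^2}4}+\sqrt{\theta K_c+\frac{\theta^2v^2}4}+\frac{(1-\theta)v}2 .$$
*Along any $(\rho,\xi)$-sequence, the MRR filter satisfies $F\to d_\circ$ if and only if $\xi\ge\xi_c$. In that case $W/S\to v/\xi$.*

*In particular, for $T=I$,*
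$$\xi_c=\max\{1,\ 2J-v\}, \tag{8}$$
*and if $\xi\ge\xi_c$ then, uniformly over $\|x\|=L$,*
$$\frac{E\|\hat x-x\|^2}{\|x\|^2}=1-\frac{x^*Ux}{\|x\|^2}+\frac v\xi+o(1). \tag{9}$$

Given $t$ and $\rho$, say that the MRR estimator *freezes* if there is a single continuous function $d$ such that, for every sufficiently large finite $\xi$, we have $F\to d$ along some $(\rho,\xi)$-sequence. The next theorem shows that Theorem 2 describes all cases.

**Theorem 3.** *Let $t$ be continuous and positive. The MRR estimator freezes if and only if $t$ is affine and $J<\infty$. The frozen filter is then $d_\circ$.*

Both theorems are proved in Section 4. For convolutions, the condition on $J$ is a condition on the spatial dimension.

**Corollary 1.** *Let the noise be white, and let $H$ be an invertible periodic convolution on a $q$-dimensional grid whose side tends to infinity. Let the kernel be fixed and finitely supported, with transfer function $h$. Assume that $h$ has a zero, that the global maxima of $|h|^2$ are nondegenerate, and that (A2) and (A3) hold. Then the threshold in Theorem 2 is finite if and only if $q\ge2$.*

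*Proof.* Normalize $\max|h|=1$. Then $\rho$ is the law of $|h(\omega)|^2$ for uniform $\omega$. It satisfies (A1), since $|h|^2$ is analytic and takes the values $0$ and $1$. Near each of the finitely many global maxima $\omega_0$ we have $\sqrt{1-|h|^2}\asymp|\omega-\omega_0|$. The function $1/|\omega|$ is locally integrable exactly when $q\ge2$. ∎

Since $d_\circ(|h|^2)\le|h|^2\le|h|$, the frozen estimator does not deblur. Its mean attenuates every frequency at least as much as the normalized blur does.

### 3.2 The weighting $T=U$ and the MDR estimator

Up to a rescaling of $L$, the choice $T=U$ is the weighting $H^*C_w^{-1}H$ of [1]. For $0\le\mu\le1$, let
$$d_\mu(u)=1-\sqrt{1-\mu u},\qquad \Psi(\mu)=\int\big((1-\mu u)^{-1/2}-1\big)\,d\rho .$$
The function $\Psi$ increases continuously and strictly from $0$ to $J$.

**Theorem 4.** *Consider a $(\rho,\xi)$-sequence.*

1. *For $T=U$ and $M=L$, the MRR filter satisfies $F\to d_\mu$, where $\mu$ is the largest number in $[0,1]$ with $\Psi(\mu)\le\xi$.*
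2. *If $S/m^2\to\chi\in[0,\infty]$, the MDR filter for the constraint $\|x\|\le L$ satisfies $F\to d_\mu$, where $\mu$ is the largest number in $[0,1]$ with $\mu\Psi(\mu)^2\le\chi$.*

Thus the first estimator tends to $d_\circ$ exactly when $\xi\ge J$, and the second exactly when $\chi\ge J^2$. Whenever $S=o(m^2)$, the MDR filter tends to zero.

*Proof.* For fixed $s$, the unique minimizer of $W+\sum b_is_i$ is the Wiener filter $d_i=u_is_i/(1+u_is_i)$. The minimum is $\Phi(s)=\sum s_i/(1+u_is_i)$. For this filter,
$$b_i=\partial_i\Phi,\qquad B=\sum_i(b_i^{-1/2}-1),\qquad W\le A/4 .$$

*Part 1.* Let $s$ maximize $\Phi/A$ subject to $B=S$, and let $\lambda<1$ be the maximum. For some real $\mu$ we have $b_i\le\lambda-\mu u_i$, with equality if $s_i>0$. Multiplying by $s_i$ and summing gives $\mu S=W>0$. Hence every $b_i<1$, so every $s_i>0$ and $b_i=\lambda-\mu u_i$ for all $i$. (The corresponding root in [1, Theorem 4] is therefore negative, although it is described there as positive.)

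The Wiener filter of $s$ now has the same ratio $\lambda(1+S)$ at every feasible point. Any other filter has a larger ratio at $s$, so this is the MRR filter. Since $b_1>0$, we have $\mu<\lambda$ and $W\le S$. Then (4) gives $\lambda\to1$.

*Part 2.* Let $s$ maximize the concave function $\Phi-S/(1+B)$ subject to $A=S$. The first-order conditions read
$$b_i=\min\{1,\lambda-\mu u_i\},\qquad \mu=S/(1+B)^2 .$$
They also show that $s$ maximizes the regret of its own Wiener filter on the sphere $A=S$, because that regret is concave there. We therefore have a saddle point on the sphere.

Again $\mu<\lambda$, and (4) gives $\liminf\lambda\ge1$. Suppose that $\lambda\ge1+\delta$ along a subsequence. Then $\mu>\delta$, and every mode with $s_i>0$ has $u_i>\delta/(1+\delta)$. This gives $B\ge\delta S/(1+\delta)$ and hence $\mu\to0$, a contradiction. So $\lambda\to1$.

The regret is convex along rays in $s$, so its maximum over the ball is attained on the sphere or at the origin. Its value at $s$ exceeds its value at the origin by
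$$\sum b_is_i-\frac S{1+B}=\lambda S-\mu B-\sqrt{\mu S}\ \ge\ \lambda S-2\sqrt{\mu S},$$
which is positive for large $m$. The Wiener filter of $s$ is thus the MDR filter.

*The limit.* In both parts, pass to a subsequence along which $\mu\to\mu_\infty\in[0,1]$. Then $F\to d_{\mu_\infty}$. If $\mu_\infty<1$, then $B/m\to\Psi(\mu_\infty)$. If $\mu_\infty=1$, then $\liminf B/m\ge\Psi(1)$. The relations $B=S$ and $\mu(1+B)^2=S$, respectively, identify $\mu_\infty$ as stated. ∎

## 4. Derivation from a Limiting Problem

Let $\mathcal D$ be the set of continuous functions $d:[0,1]\to[0,1]$ with $d(0)=0$. We always write $b=(1-d)^2$. For a probability measure $p$ on $[0,1]$, write $\bar f=\int f\,dp$. Define
$$\mathcal W(d)=\int\frac{d(u)^2}u\,d\rho,\qquad \Gamma_\xi(d)=\max_p\ \bar u\Big(\frac{\mathcal W(d)}\xi+\frac{\bar b}{\bar t}\Big), \tag{10}$$
where the term $\mathcal W(d)/\xi$ is read as $0$ if $\xi=\infty$. Note that $\mathcal W(d_\circ)=v$. The choice $p=(\delta_0+\delta_1)/2$ shows that $\Gamma_\xi\ge1/(4\kappa)$, so every maximizer has $\bar u>0$.

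**Proposition 1.** *Let $d\in\mathcal D$. Suppose that along a $(\rho,\xi)$-sequence the MRR coefficients satisfy $d_i-d(u_i)\to0$, uniformly for $u_i$ in compact subsets of $(0,1)$. Then $d$ minimizes $\Gamma_\xi$ over $\mathcal D$, and $W/S\to\mathcal W(d)/\xi$.*

*Proof.* Regard $p=s/A$ as a probability measure on the spectrum, and let $\ell=\sum t_is_i$. For any filter,
$$R=\bar u\,(W+\ell\,\bar b/\bar t)+W/A+\bar b .$$
Let $R_0$ be the maximum of $\bar u(W+S\bar b/\bar t)$ over such $p$. Since $W\le R_0$,
$$R_0\le\max_sR\le(1+\kappa/S_0)R_0+1. \tag{11}$$

For the MRR filter, restricting the sum $W$ to compact subsets of $(0,1)$ gives $\liminf W/S\ge\mathcal W(d)/\xi$. Finitely supported measures on $(0,1)$ are weakly dense, and by (A1) they can be approximated by measures on the spectrum. Hence $\liminf\gamma/S\ge\Gamma_\xi(d)$.

Given $e\in\mathcal D$ and $\delta>0$, the filter $e_\delta=(e-\delta)_+$ vanishes near $0$, so $e_\delta^2/u$ is continuous. Using this filter in (11) gives
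$$\limsup\gamma/S\le\Gamma_\xi(e_\delta)\le\Gamma_\xi(e)+2\kappa\delta .$$
Thus $d$ is a minimizer and $\gamma/S\to\Gamma_\xi(d)$. If $W/S$ exceeded $\mathcal W(d)/\xi$ by a fixed amount along a subsequence, the lower bound above would become strict, because maximizers have $\bar u>0$. ∎

**Proposition 2.** *Let $t(u)=\theta(1-u)+u$ with $\theta>0$.*

1. *For finite $\xi$, the function $d_\circ$ minimizes $\Gamma_\xi$ if and only if $\xi\ge\xi_c$. It is then the only minimizer.*
2. *If $d\in\mathcal D$, $b$ is concave, and $\Gamma_\infty(d)\le\Gamma_\infty(d_\circ)$, then $d=d_\circ$.*

*Proof.* *Part 1.* Replace $p$ by the measure $s=\xi p/\bar t$, and put $P=\int(1-u)\,ds$ and $B=\int u\,ds$. Then
$$\xi\,\Gamma_\xi(d)=\max_{s\ge0:\ \theta P+B=\xi}\ \frac B{P+B}\Big(\mathcal W(d)+\int b\,ds\Big). \tag{12}$$
For $d=d_\circ$, the objective depends only on $a=B/(P+B)$. It equals
$$f(a)=a\Big(v+\frac{\xi(1-a)}{t(a)}\Big).$$
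Differentiation gives
$$f'(a)=\frac{\theta P(P+v)-B(B-v)}{\xi},\qquad f''(a)=-\frac{2\theta\xi}{t(a)^3}<0 .$$
So there is a unique maximizer $a_\xi>0$, with corresponding values $(P_\xi,B_\xi)$. If $\xi\le v$, then $P_\xi=0$. If $\xi>v$, then
$$P_\xi=\sqrt{\frac K\theta+\frac{v^2}4}-\frac v2,\qquad B_\xi=\sqrt{K+\frac{v^2}4}+\frac v2,$$
where $K>0$ is determined by $\theta P_\xi+B_\xi=\xi$ and increases with $\xi$.

Put $P_\circ=\int\beta/(1+\beta)\,d\rho=(1-v)/2$. By the definition of $K_c$,
$$\xi\ge\xi_c\iff P_\xi\ge P_\circ\ \text{ and }\ B_\xi\ge J. \tag{13}$$

Suppose first that both inequalities hold. Then
$$s^\circ=\frac{\rho}{\beta(1+\beta)}+(P_\xi-P_\circ)\,\delta_0+(B_\xi-J)\,\delta_1 \tag{14}$$
is a nonnegative measure with $P=P_\xi$ and $B=B_\xi$. For $0<u<1$, the quadratic
$$d\ \mapsto\ \frac{d^2}u+\frac{(1-d)^2}{\beta(1+\beta)}$$
has leading coefficient $1/(u\beta)$ and is minimized at $d_\circ(u)$. Every $d\in\mathcal D$ has $b(0)=1$ and $b(1)\ge0$. Inserting $s^\circ$ in (12) therefore gives
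$$\xi\,\Gamma_\xi(d)\ge\xi\,\Gamma_\xi(d_\circ)+a_\xi\int\frac{(d-d_\circ)^2}{u\beta}\,d\rho .$$
Since $\rho$ has full support, $d_\circ$ is the unique minimizer.

Suppose next that $B_\xi<J$, and choose $c\in(B_\xi,J)$. Define a competitor $e_\varepsilon\in\mathcal D$ by $(1-e_\varepsilon)^2=1-u+\varepsilon u$. As $\varepsilon\downarrow0$, the nonnegative quotient $(d_\circ^2-e_\varepsilon^2)/(\varepsilon u)$ tends to $(1-\beta)/\beta$. By Fatou's lemma, $\mathcal W(e_\varepsilon)\le v-c\varepsilon$ for small $\varepsilon$. Hence
$$\xi\,\Gamma_\xi(e_\varepsilon)\le\max_a\big\{f(a)+\varepsilon a(B-c)\big\}.$$
The right derivative of this bound at $\varepsilon=0$ is $a_\xi(B_\xi-c)<0$. So $d_\circ$ is not optimal.

If $P_\xi<P_\circ$, use instead $(1-e_\varepsilon)^2=\min\{1,(1+\varepsilon)(1-u)\}$. The same quotient now tends to $\beta/(1+\beta)$, and $\int b\,ds$ increases by at most $\varepsilon P$. The argument applies with $P$ and $P_\circ$ in place of $B$ and $J$.

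*Part 2.* The function $b(u)-(1-u)$ is concave and nonnegative at both endpoints, hence nonnegative. We have $\Gamma_\infty(d_\circ)=a(1-a)/t(a)$ for some $a\in(0,1)$. Taking $p=\delta_a$ shows that $b(a)\le1-a$. A nonnegative concave function with an interior zero vanishes identically. ∎

The measure (14) explains the transition. The modes inside the spectrum hold an amount of least favorable energy that does not depend on $\xi$. All further energy collects at the two spectral edges, where it has no effect on the filter. For $T=I$, the edge masses are $(\xi-1)/2$ and $(\xi-2J+v)/2$, which accounts for the two terms in (8).

*Proof of Theorem 2.* If $\xi<\xi_c$, Propositions 1 and 2 rule out $F\to d_\circ$.

Let $\xi\ge\xi_c$. The functions $b^{(m)}$ of Theorem 1 are concave and bounded. Every subsequence therefore has a further subsequence converging locally uniformly on $(0,1)$ to a concave function $b$. This function extends continuously to $[0,1]$, and (3) gives $b(0)=1$. By Proposition 1, $1-\sqrt b$ minimizes $\Gamma_\xi$. By Proposition 2, $b(u)=1-u$.

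It remains to obtain uniformity at the edges. Near $0$ it follows from (3) and $b_i\le1$. For $0<\delta<1/2$ and large $m$, we have $b^{(m)}(1/2)>b^{(m)}(1-\delta)$. Concavity then gives $0\le b^{(m)}\le\delta+o(1)$ on $[1-\delta,1]$.

Thus $F\to d_\circ$. Proposition 1 gives $W/S\to v/\xi$, and (9) follows from the formula for the MSE. ∎

*Proof of Theorem 3.* Sufficiency follows from Theorem 2. (A $(\rho,\xi)$-sequence always exists, since (A3) can be enforced by lowering one eigenvalue.)

Conversely, suppose that the estimator freezes to $d$. By (4), $d\in\mathcal D$. By Proposition 1, $d$ minimizes $\Gamma_{1/\nu}$ for all small $\nu>0$. In particular $\mathcal W:=\mathcal W(d)$ is finite. Let $\Omega=\{u:d(u)>0\}$, and call the maximizers in (10) least favorable.

*Step 1: a common mean.* If $d\equiv0$, the perturbation $\varepsilon u$ changes the objective in (10) at the rate $-2\bar u^2/\bar t$. This is negative at every least favorable measure, contradicting Danskin's theorem. Hence $\Omega\ne\emptyset$ and $\mathcal W>0$.

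The function $\nu\mapsto\Gamma_{1/\nu}(d)$ is a maximum of affine functions with slopes $\bar u\,\mathcal W$, so it is convex. Fix a small $\nu$ at which it is differentiable. All least favorable measures then have the same mean $a>0$, and hence the same value $c$ of $\bar b/\bar t$. They form the compact convex set
$$\mathcal P=\{p:\ \bar u=a,\ \bar b=c\,\bar t\}.$$
A convex combination, with positive weights, of a dense sequence in $\mathcal P$ gives a measure $p^*\in\mathcal P$ whose support $Z$ contains the support of every member of $\mathcal P$.

*Step 2: $\Omega\subset Z$.* Otherwise we could lower $d$ by a small bump on an interval in $\Omega\setminus Z$. This lowers $\mathcal W$ to first order and leaves $\bar b$ unchanged on $\mathcal P$, contradicting optimality. Consequently $Z$ contains an interval, and $\min Z<a<\max Z$.

*Step 3: $0\in Z$ if $\nu$ is small enough.* Since $Z$ is closed, this is clear if $u_0:=\inf\Omega=0$. Suppose that $u_0>0$ and $0\notin Z$. Choose a continuous $\phi:[0,1]\to[0,1]$ that vanishes near $0$ and equals $1$ on $Z$. At every $p\in\mathcal P$, the perturbation $d+\varepsilon\phi(1-d)$ changes the objective at the rate
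$$2a\Big(\nu\int\frac{d(1-d)\phi}u\,d\rho-c\Big)\le2a\Big(\frac\nu{u_0}-c\Big).$$
Also $\nu\mathcal W+c\ge1/(4\kappa)$, and neither $u_0$ nor $\mathcal W$ depends on $\nu$. The rate is therefore negative for small $\nu$, a contradiction.

*Step 4: $t$ and $b$ are affine on $Z\setminus\{a\}$.* For $p\in\mathcal P$, differentiate the objective in the direction $\delta_z-p$. With $r=(\nu\mathcal W+c)/a>0$, we obtain
$$b(z)-c\,t(z)\le-r\,(z-a)\int t\,dp\qquad(0\le z\le1). \tag{15}$$
Both sides integrate to zero against $p$, so equality holds on the support of $p$. Taking $p=p^*$ shows that $b-ct$ agrees on $Z$ with an affine function vanishing at $a$.

Now let $z_1<a<z_2$ be points of $Z$, and let $p$ be the measure on these two points with mean $a$. By the last sentence, $p\in\mathcal P$. Equality in (15) at $z_2$, for both $p$ and $p^*$, gives $\int t\,dp=\int t\,dp^*$. Thus all these chords of $t$ pass through the point $(a,\int t\,dp^*)$, and so they lie on one line. Hence $t$, and with it $b$, is affine on $Z\setminus\{a\}$.

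*Step 5: conclusion.* Since $0\in Z$ and $b(0)=1$, Step 4 and continuity give $b(u)=1-\mu u$ on $\Omega$, with $\mu>0$. This formula shows that $\Omega$ is closed as well as open in $(0,1]$. Hence $\Omega=(0,1]$, and $t$ and $b$ are affine on $[0,1]$.

Letting $\xi\to\infty$ in $\Gamma_\xi(d)\le\Gamma_\xi(d_\circ)$ and applying Part 2 of Proposition 2 gives $d=d_\circ$. Part 1 then gives $\xi_c<\infty$, that is, $J<\infty$. ∎

**Remark.** Freezing is a property of the exact optimizer, and it can be avoided at little cost. For $T=I$, the filter $1-(1-u)^k$ of $k$ Landweber steps has $b\le1-u$ and $\mathcal W\le k$. Its value of $\Gamma_\xi$ is therefore at most $(1+k/\xi)^2/4$, while every $d\in\mathcal D$ has $\Gamma_\xi(d)\ge1/4$. If $k\to\infty$ and $k/\xi\to0$, the bias vanishes at every $u>0$ and the limiting ratio regret is within a factor $1+o(1)$ of the optimum.

## 5. Examples

We apply the limiting formulas to the experiment of [1], in which $m=128^2$, $T=I$ and the noise is white with standard deviation $\sigma$. This comparison is an illustration and is not used in any proof.

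We read the blur in [1] as a cone of radius $\sqrt2$ pixels. Its normalization is not stated there, and we take the kernel to have unit sum. No parameter is fitted beyond this choice. The transfer function is
$$h(\omega)=0.4605+0.2698\,(\cos\omega_1+\cos\omega_2),$$
which vanishes on a curve.

The first four moments of $\rho$ are $0.2848$, $0.1495$, $0.0989$ and $0.0738$, and the $k$th is approximately $0.295/k$ thereafter. Summing the power series for $v$ and $J$ gives $v\approx0.112$ and $J\approx0.40$. By (8), $\xi_c=1$.

The amplitudes and frequencies in [1, Table 1] give $\xi=2.667/\sigma^2$ and $x^*Ux/\|x\|^2=0.9959$. The predicted freezing range is therefore $\sigma\le1.63$ for the MRR estimator, and only $\sigma\le0.03$ for the MDR estimator.

The table lists the root-mean-square relative error
$$\big(1-0.9959\,\mu+\mathcal W(d_\mu)/\xi\big)^{1/2}$$
of the limiting filters. For the MRR estimator $\mu=1$. For the MDR estimator, $\mu$ is given by Theorem 4 with $\chi=\xi/m$.

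| $\sigma$ | Estimator | $\mu$ | Predicted | Reported in [1] |
|---|---|---|---|---|
| 0.5 | MRR | 1 | 0.121 | 0.120 |
| 1.5 | MRR | 1 | 0.314 | 0.31 |
| 0.5 | MDR | 0.292 | 0.843 | 0.843 |
| 1.5 | MDR | 0.147 | 0.925 | 0.92 |
| 5 | MDR | 0.067 | 0.968 | 0.96 |

The remaining MRR experiment, with $\sigma=5$, lies below the SNR threshold, where Theorem 2 says that the filter is different. Consistently with this, the frozen filter would give an error of $1.03$, whereas [1] reports $0.69$.

On this reading, the two most favorable MRR results in [1] come from the single tuning-free estimator (7). They are good because all the energy of the test image lies at frequencies with $u>0.99$. By (9), a harmonic of the same energy at a frequency with $u=1/4$ has limiting relative error at least $\sqrt3/2$ throughout the frozen regime, however weak the noise.
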